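# Every Probabilistic Upper Bound on Differential Entropy Contains a Density Estimator

Claude

*Autonomous unpublished manuscript*

*Abstract*— Any distribution-free upper confidence bound on the entropy of a distribution with known bounded support, in any dimension, is shown to yield a density estimator. The bound is used as a black box, and the true density need only have finite entropy. If the bound uses $n$ samples and typically exceeds the entropy by at most $\epsilon\ge 1/n$, then $O(n^2\epsilon\log n)$ samples suffice to estimate the density within $2\epsilon$ in expected relative entropy. If the excess is $O(n^{-a})$ uniformly on a family, where $0<a<1$, then the family can be learned from $N$ samples at the rate $N^{-a/(2-a)}$. This rate is best possible for every such $a$. On an interval, the families on which the excess can vanish uniformly are characterized completely.

## I. INTRODUCTION

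The differential entropy of a density $f$, and its cross-entropy against a density $q$, are

$$H(f)=-\int f\log f,\qquad L(f,q)=-\int f\log q=H(f)+D(f\|q). \qquad (1)$$

Since the relative entropy $D$ is non-negative, one way to bound $H(f)$ from above is to find a good code $q$ and measure its performance on fresh samples.

DeStefano and Learned-Miller [1] took another route, an instance of the neighborhood method of Donoho [4]. They maximized the entropy over a Dvoretzky-Kiefer-Wolfowitz confidence band [2], and observed that their algorithm also returns the maximizing density $f_M$. This density is a code that achieves their bound: whenever the true distribution has finite entropy and lies in the band, Csiszár's inequality [3] gives $L(f,f_M)\le H(f_M)$.

Must every entropy bound come with a code? One might hope to certify low entropy in families far too rich to be learned, since estimating a functional is often easier than estimating the distribution [5], [6]. On finite alphabets, estimating the limit of compression is easier than achieving it by a logarithmic factor [7]. In linear regression, the corresponding gap can be quadratic [8].

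In this paper, we determine how large the gap can be. We give one algorithm that extracts a code from an arbitrary valid bound, with a guarantee at every density of finite entropy (Theorem 1). It follows that excess $n^{-a}$, for $0<a<1$, forces learnability at the rate $N^{-a/(2-a)}$, with no smoothness, boundedness, or convexity assumption on the family (Theorem 2). In particular, a root-$n$ bound can exist only on a family that is learnable at the rate $N^{-1/3}$. Theorem 3 refines the conversion for bounded densities, and Theorem 4 gives matching examples. Theorem 5 shows that, on an interval, the band method of [1] is uniformly consistent wherever any distribution-free bound is.

The closest earlier results concern testing. Gerber and Polyanskiy [9] found a quadratic relation between testing and estimation in several specific models. Jia and Polyanskiy [10] proved one direction of it, up to logarithms, for orthosymmetric convex Gaussian sequence models. The idea of running a test on partly simulated data and boosting the result comes from work on learning by refutation [11], [12]; the reduction in [11] is cubic in the sample size. Relations between pseudoentropy and compression or prediction, with polynomial losses, appear in [13], [14]. We know of no earlier conversion of general entropy bounds into density estimators at the optimal rate.

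## II. THE BOUND AND ITS EXCESS

All densities and integrals are taken with respect to a probability measure $\mu$ on a standard Borel space. For a known bounded support, $\mu$ is the uniform distribution, which shifts the usual entropy by a constant. Thus $H\le0$. A distribution without a density has entropy $-\infty$, so every upper bound is correct for it.

A *model* $\mathcal K$ is a non-empty convex set of densities that is closed in $L^1$. Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$. A possibly randomized function $U$ of $n\ge2$ independent samples is *valid on* $\mathcal K$ if

$$P_g\big(U<H(g)\big)\le\alpha\quad\text{for all } g\in\mathcal K. \qquad (2)$$

It is *distribution-free* if it is valid on the model of all densities. We always replace $U$ by $\min(U,0)$.

For $f\in\mathcal K$ of finite entropy, the *typical value* of the bound is the quantile

$$u(f)=\min\{h: P_f(U\le h)\ge\alpha+\gamma\}.$$

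For example, $u(f)$ is the median when $\alpha+\gamma=1/2$. By (2), $H(f)\le u(f)\le0$. We call $u(f)-H(f)$ the *excess* at $f$. Positive constants $c$ and $C$ may change from line to line and, unless stated otherwise, depend only on $\alpha$ and $\gamma$.

*Theorem 1:* Let $U$ be an $n$-sample bound valid on $\mathcal K$, let $q_0$ be a density, and let $N$ be a positive multiple of $4n$. There is an estimator $\hat q$, using $2N$ samples, with the following property. For every $f\in\mathcal K$ of finite entropy, writing $u=u(f)$ and $\Delta=u-H(f)+1/n$,

$$E\,L(f,\hat q)\le u+\frac{131\,n^2\Delta^2}{\gamma^2N}+\frac{2\log(2+N|u|)}{N}+D(f\|q_0)\exp\Big(-\frac{\gamma N}{32\,n^2\Delta}\Big). \qquad (3)$$

The estimator is told neither $u$ nor $\Delta$. Its code length approaches the value that the bound reports, or falls below it, on a sample scale of $n^2\Delta$. We prove the theorem in Section III, after drawing a first consequence.

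### A. The Cost of a Code

*Lemma 1:* Let $U$ be distribution-free and let $f$ have finite entropy. If the total variation distance between $f$ and $g$ is at most $\gamma/(2n)$, then $H(g)\le u(f)$. In particular,
$$|H(f)|\le\frac{2n}{\gamma}\big(u(f)-H(f)\big).$$

*Proof:* The laws of the two $n$-samples are within $\gamma/2$ in total variation, so $P_g(U\le u(f))>\alpha$. By (2), $H(g)\le u(f)$. For the second claim, take $g=(1-t)f+t$ with $t=\gamma/(2n)$. Concavity gives $H(g)\ge(1-t)H(f)$. ∎

*Corollary 1:* Let $U$ be valid on $\mathcal K$, and let $\epsilon\ge1/n$ and $\Lambda>0$. If $N\ge Cn^2\epsilon\log(2+\Lambda/\epsilon)$, then one estimator based on $N$ samples satisfies $E\,D(f\|\hat q)\le2\epsilon$ at every $f\in\mathcal K$ with excess at most $\epsilon$ and $|H(f)|\le\Lambda$. If $U$ is distribution-free, the condition involving $\Lambda$ can be dropped, and $N\ge Cn^2\epsilon\log n$ suffices.

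*Proof:* Apply Theorem 1 with $q_0=1$ and with the largest multiple $N'$ of $4n$ not exceeding $N/2$. We have $\Delta\le2\epsilon$, $|u|\le D(f\|1)\le\Lambda$, and
$$\log(2+N'\Lambda)\le\log(2+\Lambda/\epsilon)+\log(1+N'\epsilon).$$
Since $n\epsilon\ge1$, each of the last three terms of (3) is at most $\epsilon/3$ when $C$ is large. In the distribution-free case, Lemma 1 allows $\Lambda=2n\epsilon/\gamma$. ∎

General models give two further readings of these results. First, suppose an entropy *estimator* $\hat H$ has error at most $\delta$ with probability at least $2/3$ throughout $\mathcal K$. Then $\hat H+\delta$ is a valid bound with $\alpha=\gamma=1/3$ and excess at most $2\delta$. Second, let $\mu$ be a product of two measures, and let $\mathcal K$ consist of the joint laws with those marginals. Then $-H$ is mutual information, and Theorem 1 turns a lower confidence bound on it into a density ratio that exhibits the dependence.

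## III. THE FLATTEN-AND-TILT ALGORITHM

Suppose the current guess $q$ has more entropy than the bound reports. If we mix enough draws from $q$ into the sample, validity forces the bound to rise. The effect of a single point on the bound must therefore distinguish $q$ from $f$. We first show that this effect can be measured with small variance.

*Lemma 2:* Let $T$ be a symmetric function of $n$ arguments with values in $[0,1]$. Let $Z_0,\dots,Z_{2n-1}$ be independent with density $g$, and put

$$W(x)=n\,\operatorname{avg}_S\big[T(x,Z_S)-T(Z_0,Z_S)\big], \qquad (4)$$

where $S$ ranges over the subsets of $\{1,\dots,2n-1\}$ of size $n-1$. Then $|W|\le n$ and $E\int W^2g\le n/2$.

*Proof:* The first claim is immediate. For the second, use Hoeffding's decomposition [15] under $g$,
$$T(x_1,\dots,x_n)=\sum_{R\subseteq\{1,\dots,n\}}T_{|R|}(x_R),$$
in which $T_j$ has mean zero in each argument. Its terms are orthogonal. With $\sigma_j^2=E\,T_j^2$, we therefore have $\sum_{j\ge1}\binom nj\sigma_j^2=\operatorname{Var}T\le1/4$.

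A fixed set of $j-1$ indices lies in a uniformly chosen $S$ with probability
$$p_j=\binom{n-1}{j-1}\Big/\binom{2n-1}{j-1}\le2^{-(j-1)}.$$
Terms that do not involve the first argument cancel in (4). Hence $W(x)=W_0(x)-W_0(Z_0)$, where
$$W_0(x)=n\sum_{R\subseteq\{1,\dots,2n-1\},\ |R|<n}p_{|R|+1}\,T_{|R|+1}(x,Z_R).$$
Since $\int W_0g=0$ and $Z_0$ is independent of $W_0$, orthogonality gives
$$E\int W^2g=2n^2\sum_{j\ge1}\binom{2n-1}{j-1}p_j^2\sigma_j^2=2n\sum_{j\ge1}jp_j\binom nj\sigma_j^2.$$
Finally, $jp_j\le1$. ∎

For now, suppose we know numbers $h\le0$ and $\epsilon\ge1/n$ for which the true density $f\in\mathcal K$ satisfies

$$u(f)\le h\le H(f)+\epsilon. \qquad (5)$$

*Lemma 3:* Given $h$, $\epsilon$, a density $q\in\mathcal K$, and $2n$ samples from $f$, one can construct a random function $G$ with $|G|\le2n\epsilon/\gamma$. If (5) holds, then

$$E\int G\,(f-q)\ge H(q)-h,\qquad E\int G^2f\le v:=\frac{2n\epsilon^2}{\gamma^2}. \qquad (6)$$

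*Proof:* Put $b=H(q)-h$. If $b\le0$, take $G=0$. Otherwise, let $t_0=\epsilon/(\epsilon+b)$ and $g_t=(1-t)f+tq\in\mathcal K$. Let $T(x_1,\dots,x_n)$ be the probability that $U\le h$ when these points are presented in random order, and let $A(t)=E_{g_t}T$. This is a polynomial in $t$, and $A(0)\ge\alpha+\gamma$.

For $t_0<t\le1$, concavity gives
$$H(g_t)\ge(1-t)(h-\epsilon)+t(h+b)>h,$$
so $A(t)\le\alpha$ by (2). By continuity, $A(0)-A(t_0)\ge\gamma$.

Draw $V$ uniformly from $(0,1)$ and set $t=t_0(1-V^2)$. Independently replace each sample, with probability $t$, by a draw from $q$. Given $V$, this produces $2n$ independent points from $g_t$. Form $W$ from them as in (4), and let
$$G=\frac{2bt_0V}{\gamma}\,W.$$
As $bt_0\le\epsilon$, the bound on $|G|$ follows.

Differentiating $A$ and using the symmetry of $T$ shows that $E[\int W(f-q)\mid V]=-A'(t)$. The subtracted term in (4) contributes nothing, because $\int(f-q)=0$. Changing variables from $V$ to $t$,
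$$E\int G(f-q)=\frac b\gamma\int_0^{t_0}-A'(t)\,dt\ge b.$$
Also, $1-t\ge V^2$, so $V^2f\le g_t$. Lemma 2 then gives $E\int G^2f\le(4\epsilon^2/\gamma^2)(n/2)$. ∎

The variance in (6) is controlled under $f$ itself, which is why no bound on $f/q$ will be needed. However, $G$ is useful only when $q$ has high entropy. The next step makes progress in the opposite case.

*Lemma 4:* Let $0<\eta<1$, and let $f\in\mathcal K$ have $H(f)$ and $D(f\|q)$ finite. Then $\eta H(g)-(1-\eta)D(g\|q)$ has a unique maximizer $\tilde q$ over $g\in\mathcal K$, and

$$L(f,\tilde q)\le(1-\eta)L(f,q)+\eta H(\tilde q). \qquad (7)$$

When $\mathcal K$ contains all densities, $\tilde q$ is proportional to $q^{1-\eta}$.¹

*Proof:* Let $r=q^{1-\eta}/z$, where $z=\int q^{1-\eta}$. For every density $g$,
$$D(g\|r)=(1-\eta)D(g\|q)-\eta H(g)+\log z.$$
By Csiszár's theorem [3, Theorems 2.1 and 2.2], if $D(\cdot\|r)$ is finite somewhere on a convex $L^1$-closed set, then it has a unique minimizer $\tilde q$ there, and $D(f\|r)\ge D(f\|\tilde q)+D(\tilde q\|r)$ for every $f$ in the set. Consequently,
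$$D(f\|\tilde q)\le(1-\eta)\big[D(f\|q)-D(\tilde q\|q)\big]+\eta\big[H(\tilde q)-H(f)\big].$$
Drop the term $-D(\tilde q\|q)$ and add $H(f)$ to both sides. ∎

¹ For a general model, the objective is jointly Borel in $(g,q)$, so its unique maximizer is a universally measurable function of $q$.

We can now describe the algorithm. It starts from $q_0$ and runs for $2J$ rounds, where $J=N/(4n)$. Put $\eta_*=\gamma/(4n\epsilon)$ and $\kappa=2/\eta_*$. The step sizes are $\eta_j=\eta_*$ for $j\le J$, and $\eta_{J+i}=2/(i+\kappa)$ afterward. Round $j$ has two steps.

1. *Flatten.* Obtain $\tilde q$ from $q_{j-1}$ by Lemma 4, with $\eta=\eta_j$.
2. *Tilt.* Obtain $G$ from Lemma 3, using $\tilde q$ and $2n$ fresh samples. Let $q_j$ be the density proportional to $\tilde q\,(1+\eta_jG)$.

The second step is well defined because $|\eta_jG|\le1/2$.

### A. Performance

*Proof of Theorem 1:* We may assume $D(f\|q_0)<\infty$. A tilt changes the density by a factor of at most $3$. Together with (7), this shows that each $L(f,q_j)$ is a bounded random variable, whether or not (5) holds.

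Assume (5). Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$,
$$L(f,q_j)\le L(f,\tilde q)-\eta_j\int G(f-\tilde q)+\eta_j^2\int G^2f.$$
Take expectations and apply (6) and (7). The two occurrences of $H(\tilde q)$ cancel. Writing $e_j=E\,L(f,q_j)-h$, we obtain

$$e_j\le(1-\eta_j)e_{j-1}+\eta_j^2v,\qquad e_0\le D(f\|q_0). \qquad (8)$$

This is a standard recursion of stochastic approximation [16]. With $\rho=D(f\|q_0)e^{-\eta_*J}$, the first $J$ rounds give $e_J\le\rho+\eta_*v\le\rho+4v/\kappa$. The inequality

$$\Big(1-\frac2m\Big)\frac4{m-1}+\frac4{m^2}\le\frac4m\qquad(m\ge2) \qquad (9)$$

then gives $e_{J+i}\le\rho+4v/(i+\kappa)$ by induction. Thus

$$E\,L(f,q_{2J})\le h+\frac{32n^2\epsilon^2}{\gamma^2N}+D(f\|q_0)\exp\Big(-\frac{\gamma N}{16n^2\epsilon}\Big). \qquad (10)$$

It remains to remove the knowledge of $h$ and $\epsilon$. For all integers $i,l\ge0$, run the algorithm on the first $N$ samples with $h=-i/N$ and $\epsilon=2^l/n$. Call the output $q^{il}$, and give it weight $\pi_{il}=2^{-l-1}/((i+1)(i+2))$. These weights sum to one.

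We combine the outputs by the progressive mixture rule [17]. Let $X_1,\dots,X_N$ be the remaining samples. Let $\bar q_j$ be the mixture of the $q^{il}$ with weights proportional to $\pi_{il}\prod_{r\le j}q^{il}(X_r)$, and let $\hat q$ be the average of $\bar q_0,\dots,\bar q_{N-1}$. The product $\prod_j\bar q_{j-1}(X_j)$ telescopes to $\sum_{i,l}\pi_{il}\prod_jq^{il}(X_j)$. By convexity of $L(f,\cdot)$, for every $i$ and $l$,

$$E\,L(f,\hat q)\le E\,L(f,q^{il})+\frac{\log(1/\pi_{il})}N. \qquad (11)$$

Choose $i=\lfloor N|u|\rfloor$, and choose $l$ so that $\Delta\le\epsilon<2\Delta$. Then $u\le h\le u+1/N$, so (5) holds. Moreover,
$$\log(1/\pi_{il})\le2\log(2+N|u|)+\log(4n\Delta).$$
Since $n\Delta\ge1$, we have $1+\log(4n\Delta)\le3n^2\Delta^2$. Combining (10) and (11) proves (3). ∎

## IV. A TIGHTER BOUND

We now remove the logarithm from Corollary 1 in two settings. For a family $\mathcal F$ of densities with finite entropy, let

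$$R_N(\mathcal F)=\inf_{\hat q}\sup_{f\in\mathcal F}E\,D(f\|\hat q)$$

be the minimax risk of density estimation from $N$ samples. Let $\epsilon_n(\mathcal F)$ be the infimum, over distribution-free $n$-sample bounds, of the supremum of the excess on $\mathcal F$.

The logarithm pays for starting far from $f$. When bounds are available at all sample sizes, each one can supply the starting point for the next.

*Theorem 2:* Let $0<a<1$. For every family $\mathcal F$ of densities with finite entropy,

$$\epsilon_n(\mathcal F)=O(n^{-a})\quad\text{implies}\quad R_N(\mathcal F)=O\big(N^{-a/(2-a)}\big). \qquad (12)$$

The conclusion also holds for bounds valid only on a model containing $\mathcal F$, provided $H$ is bounded on $\mathcal F$.

*Proof:* Here constants may depend on $\mathcal F$ and $a$. The entropy is bounded on $\mathcal F$, by Lemma 1 or by assumption. Put $n_j=2^j$ and $\delta_j=C_1n_j^{-a}$. Choose $C_1\ge1$ so that, for each $j\ge1$, some $n_j$-sample bound has excess at most $\delta_j$ on $\mathcal F$.

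Start from the density $1$. At stage $j$, apply Theorem 1 to this bound and fresh samples, taking the preceding output as $q_0$. Choose $N_j$ to be the smallest multiple of $4n_j$ with $\exp(-\gamma N_j/(64n_j^2\delta_j))\le1/4$. Then $N_j\asymp n_j^{2-a}$.

We have $\Delta\le2\delta_j$. The second term of (3) is $O(\delta_j)$, and so is the third, since $a<1$. The worst-case risk $r_j$ after stage $j$ therefore satisfies $r_j\le C\delta_j+r_{j-1}/4$. As $\delta_{j-1}\le2\delta_j$, it follows that $r_j=O(n_j^{-a})$. The first $j$ stages use $O(n_j^{2-a})$ samples in total. ∎

Theorem 2 turns lower bounds for density estimation into limits on entropy bounds. Suppose, for example, that the densities in $\mathcal F$ are uniformly bounded above and away from zero, and that the $L^2$ metric entropy at radius $\delta$ is of order $\delta^{-p}$. Then $R_N\asymp N^{-2/(2+p)}$ [17], so (12) forces $a\le4/(4+p)$. No such family with $p>4$ admits a root-$n$ bound. For $p=1/s$ with $s<1/4$, this is the exponent $4s/(4s+1)$ that Birgé and Massart [5] derived for $s$-smooth densities. Here it follows from the size of the family alone.

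For bounded densities, a bound at a single sample size is enough.

*Theorem 3:* Let $U$ be valid on a model $\mathcal K$ whose members take values in $[1/B,B]$. For $\epsilon\ge1/n$ and every $N\ge1$, one estimator based on $N$ samples satisfies

$$E\,D(f\|\hat q)\le C_{B,\gamma}\Big(\epsilon+\frac{n^2\epsilon^2+n}{N}\Big) \qquad (13)$$

at every $f\in\mathcal K$ with excess at most $\epsilon$.

*Proof:* If $N<4n$, take $\hat q=1$. Otherwise, let $J=\lfloor N/(4n)\rfloor$, and suppose first that we know an $h$ with $u(f)\le h\le H(f)+2\epsilon$.

Start at any $q_1\in\mathcal K$. At step $j$, take $G$ from Lemma 3, using $q_j$, fresh samples, and $2\epsilon$ in place of $\epsilon$. Put $\xi=G-\log q_j$ and $\eta_j=2/(j+1)$, and let $q_{j+1}$ be the $L^2$ projection of $q_j+B\eta_j\xi$ onto $\mathcal K$. Conditionally on $q_j$, (6) gives
$$E\int\xi(f-q_j)\ge L(f,q_j)-h\ge\frac{\|f-q_j\|_2^2}{2B}-2\epsilon,$$
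because $x\log x$ has second derivative at least $1/B$ on $[1/B,B]$. Since $f\ge1/B$, we also have $E\|\xi\|_2^2\le w:=16Bn\epsilon^2/\gamma^2+2\log^2B$.

Projection does not increase the distance to $f$. So $d_j=E\|f-q_j\|_2^2-4B\epsilon$ satisfies $d_{j+1}\le(1-\eta_j)d_j+\eta_j^2B^2w$. By $\eta_1=1$ and (9), $d_{J+1}\le4B^2w/(J+1)$. As $D(f\|q)\le B\|f-q\|_2^2$ on $\mathcal K$, the output $q_{J+1}$ satisfies (13).

One of the values $h=-i\epsilon$, with $0\le i\le n\log B$, is suitable. Combine the corresponding outputs as in (11), using equal weights and the unused samples. This adds at most $2\log(1+n\log B)/N$. ∎

When $\epsilon\ge n^{-1/2}$, Theorem 3 gives accuracy $O(\epsilon)$ from $\lceil n^2\epsilon\rceil$ samples.

## V. THE COST IS NECESSARY

We next construct bounds that are tight long before the density can be learned. The examples are paired perturbations of the kind used in uniformity testing [18]. The work lies in making the bounds valid for all distributions.

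*Theorem 4:* Let $\mu$ be uniform on $[0,1]$.

(a) For every $0<a<1$, there is a family with $\epsilon_n(\mathcal F)=O(n^{-a})$ and $R_N(\mathcal F)\ge c_aN^{-a/(2-a)}$ for all $N\ge1$.

(b) If $Cn^{-1/2}\le\epsilon\le1$ and $N\ge1$, there is a family with values in $[1/2,3/2]$ such that $\epsilon_n(\mathcal F)\le\epsilon$ and $R_N(\mathcal F)\ge c\min\{1,n^2\epsilon^2/N\}$.

Thus the rate in (12) cannot be improved. For $B\ge2$, neither can the order of the coefficient $n^2\epsilon^2$ in (13).

*Proof of (a):* Put $\beta=a/(2-a)$. Divide $[0,1]$ into cells of lengths $\ell_i\propto i^{-1/(1-\beta)}$, $i\ge1$. Let $\mathcal F$ consist of the densities that equal $2$ on one half of each cell and $0$ on the other. All have entropy $-\log2$.

If the halves are chosen by independent fair coins, the Bayes estimator is the posterior mean of $f$. It loses $\ell_i\log2$ on each unobserved cell, so
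$$R_N\ge Q(N)\log2,\qquad Q(N):=\sum_i\ell_i(1-\ell_i)^N\asymp N^{-\beta}.$$
The last estimate follows by splitting the sum at $i=N^{1-\beta}$.

To construct the bound, put $M=\lceil n^{2-a}\rceil$, $\ell_i'=\min(\ell_i,1/n)$, and $\tau_i=(1-\ell_i')^M$. Let $g$ be any density, and let $x_i\ge y_i$ be the masses it gives to the two halves of cell $i$. Jensen's inequality on each half gives
$$H(g)+\log2\le\sum_i\Big[x_i\log\frac{e\ell_i}{x_i}+y_i\log\frac{e\ell_i}{y_i}-\ell_i\Big].$$
Call a cell *heavy* if $x_i\ge\ell_i/10$. Any other cell contributes at most $\ell_i(\frac15\log(10e)-1)<0$. Since $x\log(ez/x)\le z$, a heavy cell contributes at most $\ell_i\tau_i+y_i\log(1/\tau_i)\le\ell_i\tau_i+2M\ell_i'y_i$.

For heavy cells, put $x_i'=\max(y_i,\ell_i'/10)\le x_i$, and let $\theta=\sum_{\text{heavy}}x_i'y_i$. Then

$$H(g)\le-\log2+\sum_i\ell_i\tau_i+20M\theta. \qquad (14)$$

Say that a sample has a *conflict* if it meets both halves of some cell. We show that a large $\theta$ makes a conflict likely. In the heavier half of each heavy cell, mark a subset of mass $x_i'$. Take two disjoint groups of $m=\lfloor n/2\rfloor$ samples. Let $Y$ count the pairs consisting of a first-group point in a marked set and a second-group point in the opposite half of that cell.

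The mean of $Y$ is $\nu=m^2\theta$. Since $y_i^2\le\theta$ on heavy cells, $x_i'\le1/(10n)+\sqrt\theta$. Only pairs that share a point are dependent, so
$$\operatorname{Var}Y\le\nu+m^3\sum_{\text{heavy}}x_i'y_i(x_i'+y_i)\le2\nu+2\nu^{3/2}.$$
By Chebyshev's inequality, the probability of no conflict is at most $\alpha$ whenever $\nu\ge16/\alpha^2$.

Let $U=0$ if there is a conflict, and otherwise let
$$U=-\log2+\sum_i\ell_i\tau_i+\frac{320M}{\alpha^2m^2}.$$
By (14), $U<H(g)$ requires both that there is no conflict and that $\nu>16/\alpha^2$. So $U$ is distribution-free. Members of $\mathcal F$ never produce conflicts, and their excess is at most $Q(M)+e^{-M/n}+CM/n^2=O(n^{-a})$. ∎

*Proof of (b):* Use $k$ equal cells and an amplitude $0<s\le1/2$. Let $\mathcal F$ consist of the densities that equal $1+s$ on one half of each cell and $1-s$ on the other. The relative entropy of a random sign with mean $m$ from a fair sign is $\psi(m^2)$, where
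$$\psi(y)=\sum_{l\ge1}\frac{y^l}{2l(2l-1)}.$$
Members of $\mathcal F$ have entropy $-\psi(s^2)$. We will use $y/2\le\psi(y)\le y$, $\psi''\ge1/6$, and $\lambda:=\psi'(s^2)\le0.55$.

For a point drawn from an arbitrary density $g$, let $I$ be its cell and $S=\pm1$ its half. Put $w_i=kP(I=i)$, $m_i=E[S\mid I=i]$, $z_i=m_i^2-s^2$, and $\chi^2=\operatorname{avg}_i(w_i-1)^2$. Data processing, the chain rule, and Taylor's theorem give
$$-H(g)\ge\operatorname{avg}_iw_i\psi(m_i^2)\ge\psi(s^2)+\operatorname{avg}_i\big(\lambda w_iz_i+w_iz_i^2/12\big).$$
For $w\ge0$ and $|z|\le1$, we have $\lambda w|w-1||z|\le wz^2/12+2(w-1)^2$. This follows from the arithmetic-geometric mean inequality when $w\le2$, and from $w\le2(w-1)$ otherwise. Hence

$$H(g)\le-\psi(s^2)+\theta-\chi^2,\qquad\theta:=3\chi^2-\lambda\operatorname{avg}_iw_i^2z_i. \qquad (15)$$

An unbiased estimate $\hat\theta$ of $\theta$ is the average, over all pairs of sample points, of
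$$k\,\mathbf 1\{I=I'\}(3+\lambda s^2-\lambda SS')-3.$$
Let $\delta=n^{-1/2}+\sqrt k/n$. The variance formula for U-statistics [15], together with $\operatorname{avg}_iw_i^3\le4+4\sqrt k\chi^3$, gives
$$\operatorname{Var}\hat\theta\le C\Big(\frac{\operatorname{avg}_iw_i^3}{n}+\frac{k\operatorname{avg}_iw_i^2}{n^2}\Big)\le C(\delta^2+\delta\chi^3+\delta^2\chi^2).$$
Put $\alpha'=\min(\alpha,1-\alpha-\gamma)$. For $\delta\le1$, Young's inequality bounds the last expression by $\alpha'(\chi^2+C_0\delta)^2$, with a constant $C_0\ge1$.

By (15) and Chebyshev's inequality, $U=-\psi(s^2)+\hat\theta+C_0\delta$ is distribution-free. On $\mathcal F$ we have $\theta=\chi=0$, so the excess is at most $2C_0\delta$. Taking $k=\lceil cn^2\epsilon^2\rceil$ with $c$ small makes this at most $\epsilon$.

Now take $s^2=\min\{1/4,k/(4N)\}$, and choose the $k$ signs defining $f$ by fair coins. Let $b_i$ be the posterior mean of sign $i$ after $N$ samples. The mutual information between that sign and the data is $E\psi(b_i^2)$. Since the signs are independent, these informations sum to at most the total information, so
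$$\tfrac12\sum_iE\,b_i^2\le N\,D(f\|1)\le Ns^2\le k/4.$$
By convexity of $\psi$, the Bayes risk is
$$\psi(s^2)-\operatorname{avg}_iE\psi(s^2b_i^2)\ge\psi(s^2)\big(1-\operatorname{avg}_iE\,b_i^2\big)\ge s^2/4.\qquad∎$$

## VI. WHERE A BOUND CAN BE TIGHT

We return to the method of [1]. Define the *band bound* as the supremum of the entropies of the distributions on $[0,1]$ whose cumulatives stay within $\sqrt{\log(2/\alpha)/(2n)}$ of the empirical cumulative $F_n$. It is distribution-free, because $P(\sup_x|F_n-F|>t)\le2e^{-2nt^2}$ [2].

*Theorem 5:* For a family $\mathcal F$ of densities on $[0,1]$ with finite entropy, the following are equivalent.

1. $\epsilon_n(\mathcal F)\to0$.
2. $\mathcal F$ is totally bounded in $L^1$, and $\sup_{f\in\mathcal F}\int_{\{f>M\}}f\log f\to0$ as $M\to\infty$.
3. The excess of the band bound tends to zero uniformly on $\mathcal F$.

*Proof:* Clearly 3 implies 1.

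Assume 1. Fix $\epsilon>0$, and choose $n\ge1/\epsilon$ with $\epsilon_n(\mathcal F)<\epsilon$. By Lemma 1, $|H|\le\Lambda:=2n\epsilon/\gamma$ on $\mathcal F$. Hence $m=\int_{\{f>M\}}f\le(\Lambda+1)/\log M$. The density $g=f\mathbf 1\{f\le M\}+m$ is within $m$ of $f$ in total variation, and concavity gives
$$H(g)\ge-\int_{\{f\le M\}}f\log f+(1-m)\log(1-m)\ge H(f)+\int_{\{f>M\}}f\log f-m.$$
For large $M$, Lemma 1 yields $\int_{\{f>M\}}f\log f\le\epsilon+m$ throughout $\mathcal F$.

By Corollary 1, some estimator using finitely many samples, say $N$, has risk at most $2\epsilon$ on $\mathcal F$. By the Markov and Pinsker inequalities, it is within $\sqrt{8\epsilon}$ of $f$ in $L^1$ with probability at least $1/2$. Suppose $k$ members of $\mathcal F$ are pairwise more than $2\sqrt{8\epsilon}$ apart. A uniformly chosen one can then be identified with probability at least $1/2$, while the sample carries information at most $N\Lambda$ about it. Fano's inequality gives $\log k\le2(N\Lambda+\log2)$. As $\epsilon$ was arbitrary, 2 follows.

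Assume 2, and suppose that 3 fails. By the inequality of [2], there are $\epsilon>0$ and, along a subsequence, densities $f_n\in\mathcal F$ and $g_n$ whose cumulatives differ uniformly by $o(1)$, with $H(g_n)>H(f_n)+\epsilon$. Pass to a further subsequence on which $f_n\to f$ in $L^1$. The functions $f_n\log f_n$ are uniformly integrable, so $H(f_n)\to H(f)>-\infty$. The laws $g_n$ converge weakly to $f$. Relative entropy is weakly lower semicontinuous [19], so $\limsup H(g_n)\le H(f)$, a contradiction. ∎

## VII. CONCLUSION

The density returned by the string-tightening algorithm of [1] reflects a general fact: wherever a distribution-free entropy bound is tight, it can be used to learn the density. At polynomial rates, excess $n^{-a}$ guarantees risk $N^{-a/(2-a)}$, and in general no better.

Two questions remain open. For unrestricted densities and a bound given at only one sample size, we do not know whether the logarithm in Corollary 1 is needed. Our results also count only samples, and make no claim about the running time of the conversion.
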